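\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title[Hamiltonian descent with nonsmooth kinetic energy]{Almost sure convergence of stochastic Hamiltonian descent with nonsmooth kinetic energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stochastic Hamiltonian descent is a momentum method in which a convex kinetic energy determines how the update is normalized. Williamson and Stillfjord proved that it converges almost surely when the kinetic energy has a Lipschitz gradient, the objective is coercive, its critical values are locally finite, and the noise has finite variance at each point. We show that the gradient tends to zero almost surely without any of these four hypotheses. The kinetic energy may be any norm, which gives exact normalization, sign updates and orthogonalized updates. The noise needs only a moment of order $r\in(1,2]$. For Lipschitz kinetic energies the Hessian may grow linearly with the objective, and this exponent is optimal. With step sizes of order $1/k$, polynomial growth of any degree is allowed. We also prove convergence to a single stationary point under a {\L}ojasiewicz inequality. The main tool is a smooth modified Hamiltonian that is available for every convex kinetic energy.
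\end{abstract}

\maketitle

\section{Introduction}
We study the problem
\[
\min_{q\in\R^d}F(q),
\]
where $F$ is differentiable, possibly non-convex, and accessible only through unbiased estimates $g_k$ of $\nabla F(q_k)$. The standard example is an empirical risk, with $g_k$ a mini-batch gradient. Stochastic gradient descent (SGD) can be unstable when $\nabla F$ grows quickly, so in practice it is often combined with momentum and a normalization of the update.

\subsection{Normalization and nonsmooth Hamiltonian systems}
Let $\varphi$ be a convex \emph{kinetic energy}, let $\gamma>0$, and put $H(p,q)=F(q)+\varphi(p)$. The associated system with friction proportional to the velocity is
\[
\dot p=-\nabla F(q)-\gamma\dot q,\qquad \dot q\in\partial\varphi(p),
\]
where $\partial\varphi$ is the subdifferential. \emph{Stochastic Hamiltonian descent} is the discretization
\begin{equation}\label{eq:shd}
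\begin{split}
p_{k+1}&=p_k-\alpha_kg_k-\alpha_k\gamma v_k,\\
q_{k+1}&=q_k+\alpha_kv_{k+1},
\end{split}
\end{equation}
where $v_k\in\partial\varphi(p_k)$. Williamson and Stillfjord \cite{WS} analyzed it when $\nabla\varphi$ exists and is Lipschitz continuous. Their examples include SGD with momentum, $\varphi(p)=|p|^2/2$, and regularized normalization, $\varphi(p)=\sqrt{|p|^2+\epsilon}$. Here $|\cdot|$ is the Euclidean norm. The following choices lie outside their theory:
\begin{enumerate}[label=\roman*)]
\item \emph{Exact normalization:} $\varphi(p)=|p|$, with $v=p/|p|$ for $p\neq0$.
\item \emph{Sign updates:} $\varphi(p)=\|p\|_1$, with $v=\sign(p)$.
\item \emph{Orthogonalized updates:} $\varphi$ is the nuclear norm of a matrix $p$ with reduced singular value decomposition $U\Sigma V^\top$, and $v=UV^\top$.
\item \emph{Greedy coordinate updates:} $\varphi(p)=\|p\|_\infty$.
\item \emph{Power laws:} $\varphi(p)=|p|^m/m$ with $1<m<2$.
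\end{enumerate}
For a norm, the difficulty is that $p_k$ approaches a kink of $\varphi$, where $v_k$ keeps oscillating. The discretization error in $H$ is then of order $\alpha_k$ per step instead of $\alpha_k^2$, and it is not summable.

\section{Contributions}
We prove that $\nabla F(q_k)\to0$ and that $F(q_k)$ converges, almost surely, without assuming that the iterates are bounded. Our Theorem~\ref{thm:main} contains the main theorem of \cite{WS} in all three of its settings (Remark~\ref{rem:compare}), and extends it as follows.
\begin{itemize}
\item The kinetic energy need not be differentiable. All five examples above are covered, with any choice of subgradients and without growing batch sizes.
\item The objective need not be coercive, and nothing is assumed about its critical values.
\item The noise may have infinite variance at every point.
\item Both $L$-smoothness and $(L_0,L_1)$-smoothness are replaced by one balance condition: if $\partial\varphi$ grows like $\varphi^\theta$, then $\nabla^2F$ may grow like $F^{1-2\theta}$. This exponent is optimal for every $\theta\in[0,1/2]$.
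\item For Lipschitz $\varphi$ and step sizes of order $1/k$, the objective, its Hessian and the noise may have polynomial growth of any degree.
\end{itemize}
Theorem~\ref{thm:point} gives convergence to a single point when the stationary points are not isolated. For example, let $\varphi$ be a norm and $\alpha_k=c/(k+1)$ with any $c>0$. Then mini-batch training of an analytic network with weight decay, as in Section~\ref{sec:set3}, converges almost surely to a stationary point from every initialization and at every depth.

\section{Outline}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:analysis} states the assumptions, the results and the intermediate steps, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app:analysis}. They use three standard lemmas collected in Appendix~\ref{app:aux}. Appendix~\ref{app:sharp} contains the counterexamples.

\section{Related works}\label{sec:related}

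\subsection{Momentum algorithms}
The closest work on nonsmooth $\varphi$ that we know is by Xiao, Hu and Toh \cite{XHT}. Their scheme has friction linear in $p$, and it covers signed and normalized momentum even for nonsmooth objectives. Under independent sampling they obtain convergence with high probability, for small enough step sizes and coercive objectives with finitely many critical values. Li and Tan \cite{LT} prove almost sure stationarity of Muon with finitely many Newton--Schulz iterations under bounded variance. These algorithms differ from \eqref{eq:shd} in the friction term.

For a constant step size, \eqref{eq:shd} gives $p_{k+1}+\gamma q_k=p_k+\gamma q_{k-1}-\alpha g_k$. The friction therefore acts like error feedback, which is known to remove the bias of sign updates \cite{KRSJ}. The analysis in \cite{KRSJ} needs a contractive compressor, and $\partial\varphi$ need not be one.

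\subsection{Hamiltonian dynamics}
The principle that the growth of the kinetic energy should match that of the objective is due to Maddison et al.\ \cite{MPTOD}, who treat deterministic convex problems. Our balance condition is a stochastic, non-convex counterpart. We know of no almost sure result for \eqref{eq:shd} with a general kinetic energy other than \cite{WS}. Our energy estimate for smooth $\varphi$ refines the one given there.

\subsection{Almost sure convergence}
The ODE method needs bounded iterates and a Sard-type condition on the critical values. It is used for momentum methods in \cite{BBHS,WS}. For plain SGD on $L$-smooth functions, Bertsekas and Tsitsiklis \cite{BT} showed that neither is necessary. The correspondence between noise moments and summability of the step sizes is established by Nguyen et al.\ \cite{NNNM} for stochastic approximation under a drift condition, and by Jin et al.\ \cite{Jin} for methods with a fixed momentum parameter. Both also treat moments above two, which we do not. Our counterexample on summability adapts their construction with rare shocks.

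Convergence to a single point under a {\L}ojasiewicz inequality is known for SGD \cite{Tadic,DK} and for fixed momentum \cite{QMM}. For $r=2$ our range of step size exponents, $s>2/3$, is the one in \cite{QMM}. We borrow two further devices: Moreau envelopes as Lyapunov functions for subgradient methods \cite{DD}, and a cross term between gradient and momentum \cite{HJ}.

\subsection{Generalized smoothness}
The $(L_0,L_1)$-condition was introduced in \cite{ZHSJ}. The weaker bound $\|\nabla^2F\|\le H_0+H_1(F-\inf F)$, which is our case $\theta=0$, is studied in \cite{AIL,Lobanov}. Stopping the iterates when they leave a sublevel set is a standard technique in this area \cite{LQTRJ}. For a related localization of SGD, see \cite{PZT}. What matters here is that the resulting bound on the exit probability is uniform in the level.

\section{Analysis}\label{sec:analysis}

\subsection{Brief overview}
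The proof has three steps.
\begin{enumerate}[label=\roman*)]
\item For each energy level $R$ we construct a modified Hamiltonian $V_k$. Below that level it stays close to $H(p_k,q_k)$, and it decreases up to a martingale difference and a summable error. Monotonicity of $\partial\varphi$ eliminates the oscillating velocity from the estimate.
\item We bound the probability that the energy rises from $R/2$ to $R$ after time $n$. Under the balance condition this bound does not depend on $R$, so we can let $R\to\infty$ and then $n\to\infty$.
\item Finite dissipation makes $q_k$ nearly constant on long time windows. A gradient that did not tend to zero would then make $p_k$ unbounded. This argument uses no information about critical values.
\end{enumerate}

\subsection{Setting}
Let $(\mathcal F_k)_{k\ge0}$ be a filtration and write $\E_k=\E[\,\cdot\mid\mathcal F_k]$. The initial point $(p_0,q_0)$ is deterministic, $v_k$ is $\mathcal F_k$-measurable, and $g_k$ is $\mathcal F_{k+1}$-measurable. We fix $r\in(1,2]$ and put
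\[
\delta_k=g_k-\nabla F(q_k),\qquad H_k=H(p_k,q_k),\qquad t_k=\sum_{j<k}\alpha_j .
\]
We also write
\[
L_F(q)=\limsup_{y\to q}\frac{|\nabla F(y)-\nabla F(q)|}{|y-q|},
\]
which equals $\|\nabla^2F(q)\|$ when $F$ is twice differentiable.

\subsubsection{Basic assumptions}
\begin{assumption}\label{ass:F}
The function $F$ is bounded below and has a locally Lipschitz gradient. Moreover, $\E_k\delta_k=0$.
\end{assumption}

\begin{assumption}\label{ass:phi}
The function $\varphi:\R^d\to\R$ is convex and coercive.
\end{assumption}

After subtracting constants, we assume throughout that $\inf F=\min\varphi=0$. The first two settings use the following growth conditions, for some $A\ge1$ and $\theta\in[0,1/2]$:
\begin{equation}\label{eq:growth}
\begin{aligned}
|v|&\le A(1+\varphi(p))^{\theta} &&\text{for all $p$ and all $v\in\partial\varphi(p)$},\\
L_F(q)&\le A(1+F(q))^{1-2\theta} &&\text{for all $q$},\\
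\E_k|\delta_k|^r&\le A(1+F(q_k))^{\kappa} &&\text{for all $k$}.
\end{aligned}
\end{equation}

\subsubsection{Setting 1}
Here the kinetic energy is smooth and the step sizes may be irregular.

\begin{assumption}\label{ass:one}
The gradient $\nabla\varphi$ exists and is $\lambda$-Lipschitz, and \eqref{eq:growth} holds with $\kappa=r\theta+1-2\theta$.
\end{assumption}

\begin{remark}\label{rem:compare}
All three settings of \cite{WS} satisfy Assumption~\ref{ass:one} with $r=2$, so that $\kappa=1$. In their first setting, $|\nabla\varphi|^2\le2\lambda\varphi$ and $|\nabla F|^2\le2LF$, and we take $\theta=1/2$. In the other two, $\nabla\varphi$ is bounded and we take $\theta=0$. Indeed, $(L_0,L_1)$-smoothness gives $|\nabla F|\le2L_1F+L_0/L_1$ \cite[Appendix B]{WS}, and hence $L_F\le2L_0+2L_1^2F$. In their second setting the variance is bounded. In the third, $\E_k|\delta_k|$ is bounded and $|\delta_k|\le C(1+F(q_k))$ \cite[Appendix B]{WS}, so the variance is $O(1+F(q_k))$.
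\end{remark}

\subsubsection{Setting 2}
Here no smoothness of the kinetic energy is required.

\begin{assumption}\label{ass:two}
We have $\sum_k|\alpha_{k+1}-\alpha_k|<\infty$, and \eqref{eq:growth} holds with $\kappa=r\theta+(1-2\theta)(2-r)$.
\end{assumption}

Every non-increasing step size sequence satisfies the first condition. Norms have $\theta=0$, and $|p|^m/m$ has $\theta=1-1/m$. Since $\kappa\ge0$, noise with a bounded $r$-th moment is always admissible.

\subsubsection{Setting 3}\label{sec:set3}
With smaller steps, the balance condition can be dropped.

\begin{assumption}\label{ass:three}
The function $\varphi$ is Lipschitz, and the step sizes are non-increasing with $\alpha_k=O(1/k)$. For some $A,M\ge1$ and all $q$ and $k$,
\begin{gather*}
F(q)\le A(1+|q|)^M,\qquad L_F(q)\le A(1+F(q))^M,\\
\E_k|\delta_k|^r\le A(1+F(q_k))^M .
\end{gather*}
\end{assumption}

Consider a feedforward network with tanh, softplus or GELU activations, trained on a finite data set with the squared or cross-entropy loss and a positive quadratic weight penalty. The objective, its Hessian and the mini-batch gradients are polynomially bounded in $|q|$, and $|q|^2\le C(1+F(q))$. The three bounds therefore hold. In addition, $F$ is coercive and real analytic.

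\subsubsection{Book-keeping assumptions}
\begin{assumption}\label{ass:steps}
The step sizes are deterministic and non-negative, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^r<\infty$.
\end{assumption}

The last assumption is used only in Theorem~\ref{thm:point}.

\begin{assumption}\label{ass:loj}\leavevmode
\begin{enumerate}[label=\roman*)]
\item $F$ is coercive. Each stationary point $q_*$ has a neighbourhood on which $|F-F(q_*)|^{\vartheta}\le C|\nabla F|$, for some $C>0$ and $\vartheta\in(1/2,1)$.
\item For some minimizer $p_*$ of $\varphi$ and some $c>0$, we have $\varphi(p)\ge c|p-p_*|^2$ near $p_*$.
\item The step sizes are non-increasing, and $\alpha_k=O(k^{-s})$ for some $s>2/(r+1)$.
\end{enumerate}
\end{assumption}

The inequality in i) holds for every real analytic function \cite{Loj}. Condition ii) holds for every norm.

\subsection{Outline of proof}
Our main result is the following.

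\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:F}, \ref{ass:phi} and \ref{ass:steps} hold, together with one of Assumptions~\ref{ass:one}, \ref{ass:two} and \ref{ass:three}. Then, almost surely,
\begin{equation}\label{eq:concl}
\nabla F(q_k)\to0,\qquad \varphi(p_k)\to0,\qquad F(q_k)\text{ has a finite limit}.
\end{equation}
If $F$ is coercive, then $q_k$ converges almost surely to the set of stationary points. If that set is also totally disconnected, then $q_k$ converges almost surely to one of its points.
\end{theorem}

\begin{theorem}[Convergence to a single point]\label{thm:point}
Under the hypotheses of Theorem~\ref{thm:main} and Assumption~\ref{ass:loj}, the sequence $q_k$ converges almost surely to a stationary point of $F$.
\end{theorem}

The next result shows that several of the hypotheses cannot be relaxed.

\begin{proposition}[Sharpness]\label{prop:sharp}
After any one of the following changes to the hypotheses of Theorem~\ref{thm:main}, there is an example with $d=1$ and coercive $F$ in which $\nabla F(q_k)\not\to0$ almost surely.
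\begin{enumerate}[label=\roman*)]
\item In Setting 1 or 2, the exponent $1-2\theta$ in the bound on $L_F$ is increased by any $\epsilon>0$. Here $\theta\in[0,1/2]$ is arbitrary, and $\alpha_k=(k+1)^{-s}$ with any $s\in(1/r,1]$.
\item In Setting 3, the step sizes are $\alpha_k=(k+1)^{-s}$ with any $s\in(1/r,1)$.
\item In Setting 2, the condition $\sum_k|\alpha_{k+1}-\alpha_k|<\infty$ is omitted.
\item The step sizes are any positive null sequence with $\sum_k\alpha_k^r=\infty$.
\end{enumerate}
\end{proposition}

The proofs distinguish two cases. In the \emph{smooth case}, used for Setting~1, $\nabla\varphi$ is $\lambda$-Lipschitz and we put $\Delta_k=0$. In the \emph{general case}, used for Settings~2 and~3, the numbers $\Delta_k=|\alpha_k-\alpha_{k-1}|$ are summable. Assumptions~\ref{ass:F}, \ref{ass:phi} and \ref{ass:steps} are in force in both.

Fix a time $n\ge1$ and a level $R\ge1$. Choose numbers $S,L\ge1$ and $\sigma\ge0$ such that
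\begin{equation}\label{eq:level}
\begin{aligned}
|v|&\le S &&\text{if $v\in\partial\varphi(p)$ and $\varphi(p)\le2R$},\\
L_F(q)&\le L &&\text{if $F(q)\le2R$},\\
\E_k|\delta_k|^r&\le\sigma^r &&\text{on $\{F(q_k)\le R\}$}.
\end{aligned}
\end{equation}
This is possible in each setting. Let $\Lambda=1$ in the smooth case and $\Lambda=L$ in the general case, and define
\[
K=\max\Bigl\{1,\ \frac{LS^2}{R},\ \frac{\sigma^rS^{2-r}\Lambda^{r-1}}{R}\Bigr\},
\qquad
\eta_n=\sum_{k\ge n}(\alpha_{k-1}^r+\Delta_k).
\]
Note that $\eta_n\to0$. Fix $\beta>0$, depending only on $\gamma$ and $\lambda$, such that
\[
\beta\le\frac\gamma8,\qquad \beta\le\frac1{24(1+\gamma)},\qquad\text{and, in the smooth case,}\quad \beta\le\frac1{2\gamma\lambda}.
\]

We now define the modified Hamiltonian. In the smooth case no modification is needed, and we put
\[
V_k=H_k,\qquad w_k=v_k,\qquad D_k=|v_k|^2+|v_{k+1}|^2 .
\]
In the general case let $a=\gamma/2$, $b=\beta/(LK)$ and $\mu=ab$. We average the velocity over the time scale $b$ by setting
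\[
u_n=0,\qquad u_{k+1}=\frac{bu_k+\alpha_kv_{k+1}}{b+\alpha_k},\qquad x_k=q_k-bu_k .
\]
These definitions give
\begin{equation}\label{eq:filter}
b(u_{k+1}-u_k)=\alpha_k(v_{k+1}-u_{k+1}),\qquad x_{k+1}-x_k=\alpha_ku_{k+1}.
\end{equation}
Let $\varphi_\mu(z)=\min_y\{\varphi(y)+|y-z|^2/(2\mu)\}$ be the Moreau envelope of $\varphi$. For $k\ge n$ put
\begin{equation}\label{eq:V}
\begin{split}
G_k&=\nabla F(x_k),\qquad z_k=p_k-\gamma\alpha_{k-1}v_k+b(G_k+au_k),\\
V_k&=F(x_k)+b\ip{G_k}{u_k}+\frac\mu2|u_k|^2+\varphi_\mu(z_k),\\
w_k&=\nabla\varphi_\mu(z_k),\qquad D_k=|u_{k+1}|^2+|w_{k+1}|^2 .
\end{split}
\end{equation}
These quantities belong to the analysis only, and the algorithm is unchanged. In both cases $w_k$ is $\mathcal F_k$-measurable. In the next two statements and their proofs, $C$ depends only on $\gamma$, $r$ and, in the smooth case, $\lambda$.

\begin{lemma}[Descent of the modified Hamiltonian]\label{lem:descent}
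Suppose that $\alpha_jK\le\beta$ for all $j\ge n-1$. Let $k\ge n$, and consider an outcome with $H_j\le R$ for $n\le j\le k$. Then
\begin{equation}\label{eq:close}
|w_k|\le S,\qquad |V_k-H_k|\le R/8 .
\end{equation}
If also $\alpha_k|\delta_k|\le R/(2S)$, then \eqref{eq:close} holds at index $k+1$ as well, and
\begin{equation}\label{eq:descent}
V_{k+1}\le V_k-\frac\gamma4\alpha_kD_k-\alpha_k\ip{w_k}{\delta_k}+e_k,
\end{equation}
where $e_k=CK^2R(\alpha_k^2+\Delta_k)+CKS^{2-r}\Lambda^{r-1}\alpha_k^r|\delta_k|^r$.
\end{lemma}

Summing this inequality shows that the energy is unlikely to reach the level $R$.

\begin{theorem}[Confinement of the energy]\label{thm:trap}
There is an event $\Omega_{n,R}$ with
\begin{equation}\label{eq:trap}
\Prob(\Omega_{n,R})\ge\Prob(H_n\le R/2)-CK^2\eta_n
\end{equation}
on which all hypotheses of Lemma~\ref{lem:descent} hold for every $k\ge n$, and on which the sequence $V_k$ and the series $\sum_k\alpha_kD_k$ and $\sum_k\alpha_k\delta_k$ converge.
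\end{theorem}

The last step is deterministic.

\begin{lemma}[Stationarity]\label{lem:stat}
The conclusions \eqref{eq:concl} hold on $\Omega_{n,R}$.
\end{lemma}

Theorem~\ref{thm:main} follows by choosing $n$ and $R$ so that the right-hand side of \eqref{eq:trap} approaches one.

\section{Conclusions}\label{sec:concl}
Almost sure stationarity of \eqref{eq:shd} does not depend on smoothness of the kinetic energy, coercivity of the objective, a condition on critical values, or finite variance. In particular, for non-increasing step sizes the regularization $\epsilon$ in the normalized method can be set to zero. Proposition~\ref{prop:sharp} shows that the smoothness exponent and the summability of the step sizes are optimal. We do not claim that the noise growth exponent $\kappa$ is optimal. Our construction uses that the friction is proportional to the velocity, so it does not apply as it stands to friction linear in $p$.

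\appendix

\section{Analysis}\label{app:analysis}

\subsection{Descent of the modified Hamiltonian}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
\emph{Step 1: localization.} Since $K\ge1$ and $S^2\le LS^2\le KR$, every $h\in[0,\beta/K]$ satisfies
\begin{equation}\label{eq:small}
hS\le\beta\sqrt{R/L},\qquad h\sqrt{LR}\le\beta R/S,\qquad hS\le\beta R/S .
\end{equation}
This applies to $h=b$ and to $h=\alpha_j$ for $j\ge n-1$.

Let $\mathcal Q$ be the closed ball of radius $\frac12\sqrt{R/L}$ around $q_k$, and $\mathcal P$ the closed ball of radius $R/S$ around $p_k$. By Lemma~\ref{lem:local}, $\nabla F$ is $L$-Lipschitz and bounded by $2\sqrt{LR}$ on $\mathcal Q$, and all subgradients of $\varphi$ on $\mathcal P$ are bounded by $S$. If $\alpha_k|\delta_k|\le R/(2S)$, then \eqref{eq:small} gives
\[
|p_{k+1}-p_k|\le\bigl(\tfrac12+(2+\gamma)\beta\bigr)R/S .
\]
Hence $p_{k+1}\in\mathcal P$, $|v_{k+1}|\le S$ and $|q_{k+1}-q_k|\le\beta\sqrt{R/L}$. In the smooth case this proves \eqref{eq:close} at both indices.

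In the general case, let $j=k$, or let $j=k+1$ and assume the bound on $\delta_k$. The vector $u_j$ is a convex combination of $0,v_{n+1},\dots,v_j$, so $|u_j|\le S$. Thus $|x_j-q_k|\le2\beta\sqrt{R/L}$ and $x_j\in\mathcal Q$. By \eqref{eq:small},
\[
|z_j-p_j|\le(2+2\gamma)\beta R/S,
\]
so $z_j\in\mathcal P$. Lemma~\ref{lem:moreau} gives $|w_j|\le S$ and $\varphi(z_j)-\mu S^2/2\le\varphi_\mu(z_j)\le\varphi(z_j)$. Since $q_j=x_j+bu_j$, we conclude that
\[
|V_j-H_j|\le\tfrac12Lb^2S^2+\tfrac12\mu S^2+S|z_j-p_j|\le3(1+\gamma)\beta R\le R/8 .
\]

For the rest of the proof we omit the index $k$ and mark the index $k+1$ by a prime.

\emph{Step 2: the general case.} We estimate the four terms of $V'-V$. By \eqref{eq:filter}, $|G'-G|\le L\alpha|u'|$ and $b|u|\le b|u'|+2\alpha S$. Using \eqref{eq:filter} and \eqref{eq:coco}, we obtain
\begin{align*}
F(x')-F(x)&\le\alpha\ip{G'}{u'}+\tfrac12L\alpha^2S^2,\\
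b\ip{G'}{u'}-b\ip{G}{u}&=\alpha\ip{G'}{v'-u'}+b\ip{G'-G}{u}\\
&\le\alpha\ip{G'}{v'-u'}+\alpha Lb|u'|^2+2L\alpha^2S^2,\\
\tfrac\mu2|u'|^2-\tfrac\mu2|u|^2&\le\alpha a\ip{u'}{v'-u'},\\
\varphi_\mu(z')-\varphi_\mu(z)&\le\ip{w'}{z'-z}-\tfrac\mu2|w'-w|^2 .
\end{align*}
From \eqref{eq:shd}, \eqref{eq:filter} and $\gamma=2a$,
\begin{equation}\label{eq:dz}
z'-z=-\alpha\bigl(\nabla F(q)+\delta+av'+au'\bigr)+b(G'-G)+\gamma(\alpha_{k-1}-\alpha)v .
\end{equation}
Put $Y=G'+au'-aw'$. Adding the four estimates gives
\begin{equation}\label{eq:sum}
\begin{split}
V'-V\le{}&\alpha\ip{Y}{v'}-\alpha a|u'|^2-\alpha\ip{w'}{\nabla F(q)+au'}\\
&+\alpha Lb\bigl(|u'|^2+|u'||w'|\bigr)-\alpha\ip{w'}{\delta}-\tfrac\mu2|w'-w|^2\\
&+\tfrac52L\alpha^2S^2+\gamma S^2\Delta_k .
\end{split}
\end{equation}

The velocity $v'$ now occurs only in the first term, and monotonicity removes it. Indeed, $v'\in\partial\varphi(p')$ and $w'\in\partial\varphi(z'-\mu w')$, and the definition of $z'$ gives
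\[
z'-\mu w'-p'=bY-\gamma\alpha v' .
\]
Hence $\ip{w'-v'}{bY-\gamma\alpha v'}\ge0$, which implies
\[
\ip{Y}{v'}\le\ip{Y}{w'}+2\gamma\alpha S^2/b .
\]
Moreover, since $x'-q=\alpha v'-bu'$,
\begin{align*}
\ip{Y}{w'}-\ip{w'}{\nabla F(q)+au'}&=\ip{w'}{G'-\nabla F(q)}-a|w'|^2\\
&\le Lb|u'||w'|+L\alpha S^2-a|w'|^2 .
\end{align*}
Insert these two bounds in \eqref{eq:sum}. Because $Lb\le\beta\le a/4$, the terms containing $Lb$ add up to at most
\[
\alpha Lb\bigl(|u'|^2+2|u'||w'|\bigr)\le\tfrac a2\alpha D .
\]
We arrive at
\begin{equation}\label{eq:almost}
V'-V\le-\tfrac\gamma4\alpha D-\alpha\ip{w'}{\delta}-\tfrac\mu2|w'-w|^2+CK^2R(\alpha^2+\Delta_k),
\end{equation}
where we used $S^2\le LS^2\le KR$ and $S^2/b\le K^2R/\beta$.

\emph{Step 3: the smooth case.} The Lipschitz bound on $\mathcal Q$ and \eqref{eq:coco} give
\[
H'-H\le-\alpha\ip{v'}{\delta+\gamma v}-\tfrac1{2\lambda}|v'-v|^2+\tfrac12L\alpha^2S^2 .
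\]
We have $2\ip{v'}{v}=D-|v'-v|^2$ and $\alpha\gamma\le1/(2\lambda)$. Thus \eqref{eq:almost} holds here too, with $\mu=1/(2\lambda)$.

\emph{Step 4: the noise.} In both cases $|w'-w|\le2S$ and $1/\mu\le C\Lambda K$. Therefore
\begin{align*}
-\alpha\ip{w'-w}{\delta}-\tfrac\mu2|w'-w|^2
&\le\min\Bigl\{\frac{\alpha^2|\delta|^2}{2\mu},\,2S\alpha|\delta|\Bigr\}\\
&\le\Bigl(\frac{\alpha^2|\delta|^2}{2\mu}\Bigr)^{r-1}(2S\alpha|\delta|)^{2-r}\\
&\le CKS^{2-r}\Lambda^{r-1}\alpha^r|\delta|^r .
\end{align*}
Together with \eqref{eq:almost}, this proves \eqref{eq:descent}.
\end{proof}

\subsection{Confinement of the energy}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
If $K^2\eta_n>\beta^2$, the empty event satisfies \eqref{eq:trap} for $C\ge\beta^{-2}$. Otherwise $\alpha_j\le\eta_n^{1/r}\le\eta_n^{1/2}\le\beta/K$ for all $j\ge n-1$, as Lemma~\ref{lem:descent} requires.

Let $I_k$ be the indicator of the $\mathcal F_k$-measurable event
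\[
\{H_n\le R/2\text{ and }H_j\le R\text{ for }n\le j\le k\}.
\]
On this event $|w_k|\le S$ and $\E_ke_k\le CK^2R(\alpha_k^r+\Delta_k)$. Also,
\[
\Bigl(\frac{S\sigma}{R}\Bigr)^r=\frac{\sigma^rS^{2-r}}{R}\Bigl(\frac{S^2}{R}\Bigr)^{r-1}\le K^2 .
\]
It follows that each of the three events
\begin{gather*}
\Bigl\{\sup_{k\ge n}I_k\alpha_k|\delta_k|>\frac R{2S}\Bigr\},\qquad
\Bigl\{\sum_{k\ge n}I_ke_k>\frac R8\Bigr\},\\
\Bigl\{\sup_{m\ge n}\Bigl|\sum_{k=n}^mI_k\alpha_k\ip{w_k}{\delta_k}\Bigr|>\frac R8\Bigr\}
\end{gather*}
has probability at most $CK^2\eta_n$. For the first we use a union bound and Markov's inequality, for the second Markov's inequality, and for the third Lemma~\ref{lem:mart}. The same lemma shows that $\sum_kI_k\alpha_k\ip{w_k}{\delta_k}$ and $\sum_kI_k\alpha_k\delta_k$ converge outside a null set. Let $\Omega_{n,R}$ be $\{H_n\le R/2\}$ with the three events and this null set removed. Then \eqref{eq:trap} holds.

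On $\Omega_{n,R}$ we have $I_n=1$. If $I_k=1$, then \eqref{eq:descent} holds at the indices $n,\dots,k$, and
\[
H_{k+1}\le V_{k+1}+\frac R8\le V_n+\frac{3R}8\le H_n+\frac R2\le R .
\]
By induction, $I_k=1$ for all $k\ge n$. The sequence
\[
V_m+\sum_{k=n}^{m-1}\Bigl(\frac\gamma4\alpha_kD_k+\alpha_k\ip{w_k}{\delta_k}-e_k\Bigr)
\]
is then non-increasing and bounded below, so it converges. The sums of the last two terms converge and $V_m\ge-R/8$. Hence $\sum_k\alpha_kD_k<\infty$, and $V_m$ converges.
\end{proof}

\subsection{Convergence to the set of stationary points}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Fix an outcome in $\Omega_{n,R}$ and a number $T>0$. Let $m(k)$ be the first index $m$ with $t_m-t_k\ge T$. Then $t_{m(k)}-t_k\to T$. We first show that
\begin{equation}\label{eq:window}
\max_{k\le m\le m(k)}\Bigl(|q_m-q_k|+\Bigl|\sum_{j=k}^{m-1}\alpha_jv_j\Bigr|\Bigr)\to0 .
\end{equation}
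By the Cauchy--Schwarz inequality, $\sum_{j=k}^{m(k)-1}\alpha_j\sqrt{D_j}\to0$. In the smooth case this is enough.

In the general case it gives $\max_{k\le m\le m(k)}|x_m-x_k|\to0$, by \eqref{eq:filter}. Since $|u_{k+1}-u_k|\le2S\alpha_k/b$, we have
\[
\bigl||u_{k+1}|^3-|u_k|^3\bigr|=O(\alpha_kD_k+\alpha_k^3),
\]
which is summable. So $|u_k|$ converges. The limit is zero, because $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_kD_k<\infty$. As $q_k=x_k+bu_k$, the first term in \eqref{eq:window} tends to zero. So does the second, because
\[
\sum_{j=k}^{m-1}\alpha_jv_j=q_{m-1}-q_{k-1}+\sum_{j=k}^{m-1}(\alpha_j-\alpha_{j-1})v_j,
\]
where $|v_j|\le S$ and $\sum_j\Delta_j<\infty$. This proves \eqref{eq:window}.

By Lemma~\ref{lem:local}, $\nabla F$ is $L$-Lipschitz on a ball of fixed radius around each $q_k$, $k\ge n$. Sum the first line of \eqref{eq:shd}, and use \eqref{eq:window} and the convergence of $\sum_j\alpha_j\delta_j$. This gives
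\begin{equation}\label{eq:pwindow}
p_m-p_k=-(t_m-t_k)\nabla F(q_k)+o(1),
\end{equation}
uniformly for $k\le m\le m(k)$. The set $\{\varphi\le R\}$ has a finite diameter $B$. Taking $m=m(k)$ gives $\limsup_k|\nabla F(q_k)|\le B/T$. Since $T$ was arbitrary, $\nabla F(q_k)\to0$.

Now \eqref{eq:pwindow} shows that $\max_{k\le j\le m(k)}|p_j-p_k|\to0$. Let $p_*$ minimize $\varphi$. By convexity,
\[
\varphi(p_k)\le\varphi(p_j)+S|p_j-p_k|\le\ip{v_j}{p_k-p_*}+2S|p_j-p_k| .
\]
Multiply by $\alpha_j$ and sum over $k\le j<m(k)$. By \eqref{eq:window}, $T\varphi(p_k)\le o(1)$, so $\varphi(p_k)\to0$.

Since $V_k$ converges, it remains to check that $V_k-F(q_k)\to0$. In the smooth case this difference is $\varphi(p_k)$. In the general case, $u_k\to0$ and Lemma~\ref{lem:local} give $F(x_k)-F(q_k)\to0$ and $G_k\to0$. Hence $z_k-p_k\to0$ and $0\le\varphi_\mu(z_k)\le\varphi(z_k)\to0$. The claim follows from \eqref{eq:V}.
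\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi$ be the probability that \eqref{eq:concl} fails. By Theorem~\ref{thm:trap} and Lemma~\ref{lem:stat}, for all $n$ and $R$,
\begin{equation}\label{eq:fail}
\pi\le\Prob(H_n>R/2)+CK^2\eta_n .
\end{equation}

\emph{Settings 1 and 2.} In \eqref{eq:level} we may take
\[
S=A(3R)^\theta,\qquad L=A(3R)^{1-2\theta},\qquad \sigma^r=A(2R)^\kappa .
\]
Then $LS^2=3A^3R$. In each setting, the choice of $\kappa$ makes $\sigma^rS^{2-r}\Lambda^{r-1}$ a constant multiple of $R$ as well. Thus $K$ does not depend on $R$. Letting $R\to\infty$ in \eqref{eq:fail} gives $\pi\le CK^2\eta_n$, and letting $n\to\infty$ gives $\pi=0$.

\emph{Setting 3.} Here $S$ can be chosen independently of $R$, and $t_n=O(\log n)$. For $k\le n$ we have the deterministic bound $|q_k|\le|q_0|+St_n$. By Assumption~\ref{ass:three} and Lemma~\ref{lem:local}, the quantities $F(q_k)$, $|\nabla F(q_k)|$ and $\E|\delta_k|$ are therefore bounded by a polynomial in $\log n$. Summing \eqref{eq:shd} gives a bound of the same kind for $\E|p_n|$, and hence for $\E H_n$.

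Furthermore, $K=O(R^{2M})$. Since $\sum_{k\ge n}\Delta_k=\alpha_{n-1}$, we also have $\eta_n=O(n^{1-r})$. With $R=n^{(r-1)/(8M)}$, both terms in \eqref{eq:fail} tend to zero as $n\to\infty$, the first by Markov's inequality. So $\pi=0$.

\emph{Coercive objectives.} If $F$ is coercive, \eqref{eq:concl} implies that $q_k$ is bounded and that all its limit points are stationary. The sequence $v_k$ is bounded, so $q_{k+1}-q_k\to0$, and the set of limit points is therefore connected. A non-empty connected subset of a totally disconnected set is a single point.
\end{proof}

\subsection{Convergence to a single stationary point}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
After translating $p$ and decreasing $s$, we may assume that $p_*=0$ and $s<1$. The step sizes are monotone, so we may use the general case in all three settings. By Theorem~\ref{thm:main}, $\sup_kH_k<\infty$ almost surely. Choosing first $R$ and then $n$ large in \eqref{eq:trap} makes $\Prob(\Omega_{n,R})$ arbitrarily close to one. It therefore suffices to work on a fixed event $\Omega'=\Omega_{n,R}$. Below, $c$ and $C$ are positive deterministic constants that may depend on $n$ and $R$. Put
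\[
W_k=|G_k|^2+|u_k|^2+|w_k|^2,\qquad \hat e_k=\alpha_k^r(1+|\delta_k|^r)+\Delta_k .
\]
With $I_k$ as in the proof of Theorem~\ref{thm:trap}, we have $I_kW_k\le C$. On $\Omega'$, \eqref{eq:filter}, \eqref{eq:dz} and the Lipschitz continuity of $\nabla\varphi_\mu$ give
\begin{equation}\label{eq:shift}
\alpha_k|W_{k+1}-W_k|\le C\hat e_k .
\end{equation}

\emph{Step 1: dissipation of the gradient.} By convexity, the quadratic lower bound on $\varphi$ extends to every bounded set, with a smaller constant. The points $\hat p_k=z_k-\mu w_k$ lie in a fixed bounded set, so
\[
c|\hat p_k|^2\le\varphi(\hat p_k)\le\ip{w_k}{\hat p_k}.
\]
Hence $|z_k|\le C|w_k|$, and Lemma~\ref{lem:moreau} gives $\varphi_\mu(z_k)\le C|w_k|^2$.

Let $y_k=z_k-bG_k+\mu u_k$, so that $|y_k|^2\le CW_k$. By \eqref{eq:filter} and \eqref{eq:dz},
\[
y_{k+1}-y_k=-\alpha_k\bigl(\nabla F(q_k)+\delta_k+\gamma u_{k+1}\bigr)+\gamma(\alpha_{k-1}-\alpha_k)v_k .
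\]
Put $J_k=\ip{G_k}{y_k}$. We know that $|G_{k+1}-G_k|\le L\alpha_k|u_{k+1}|$ and $|\nabla F(q_k)-G_{k+1}|\le C(|u_{k+1}|+\alpha_k)$. Young's inequality then yields
\begin{align*}
J_{k+1}-J_k&=\ip{G_k}{y_{k+1}-y_k}+\ip{G_{k+1}-G_k}{y_{k+1}}\\
&\le-\tfrac12\alpha_k|G_{k+1}|^2+C\alpha_kD_k-\alpha_k\ip{G_k}{\delta_k}+C\hat e_k .
\end{align*}
Let $F_\infty=\lim_kF(q_k)$. For a small constant $\varepsilon>0$, put
\[
U_k=V_k+\varepsilon J_k-F_\infty,\qquad \zeta_k=w_k+\varepsilon G_k .
\]
By \eqref{eq:descent} and \eqref{eq:shift},
\begin{equation}\label{eq:U}
U_{k+1}\le U_k-c\alpha_kW_k-\alpha_k\ip{\zeta_k}{\delta_k}+C\hat e_k .
\end{equation}
We keep this value of $c$ from now on. We also have $|\zeta_k|^2\le CW_k$ and $|U_k|\le|F(x_k)-F_\infty|+CW_k$. The proof of Lemma~\ref{lem:stat} shows that $U_k\to0$.

\emph{Step 2: the {\L}ojasiewicz inequality.} Cover the compact set of stationary points in $\{F\le R\}$ by finitely many open neighbourhoods from Assumption~\ref{ass:loj}. Let $\vartheta$ be the largest of their exponents, and put $\chi=1/(2\vartheta)\in(1/2,1)$. Within each neighbourhood, all stationary points have the same value of $F$. For large $k$, the point $x_k$ lies in one of the neighbourhoods that contain a limit point of $(x_j)$, and there this value is $F_\infty$. Since $W_k$ is bounded,
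\begin{equation}\label{eq:loj}
|U_k|\le CW_k^{\chi}\qquad\text{for all large $k$}.
\end{equation}

\emph{Step 3: weighted summation.} Since $\chi>1/2$ and $s>2/(r+1)$, we can choose $\nu>1$ with
\[
\nu<\frac{\chi}{1-\chi},\qquad \nu(1-s)<rs-1 .
\]
Let $\omega_k=(1+t_k)^\nu=O(k^{\nu(1-s)})$. Then
\begin{equation}\label{eq:weights}
\sum_k\omega_k\alpha_k^r<\infty,\qquad \sup_k\omega_k^2\alpha_k^r<\infty,\qquad \sum_k\omega_k\Delta_k<\infty .
\end{equation}
The second bound uses $rs\le2$. For the third, the sum of $\Delta_k$ over $2^j<k\le2^{j+1}$ is $O(2^{-js})$, and $\nu(1-s)<s$. Taking the expectation of $\sum_kI_k\omega_k\hat e_k$ shows that $\sum_k\omega_k\hat e_k<\infty$ almost surely on $\Omega'$.

For $m>n$ let $\omega_{k,m}=\omega_{\min(k,m)}$, and define
\[
B_m=\sum_{k\ge n}I_k\omega_{k,m}\alpha_kW_k,\qquad
Z_m=\sum_{k\ge n}I_k\omega_{k,m}\alpha_k\ip{\zeta_k}{\delta_k}.
\]
The series $Z_m$ converges almost surely by Lemma~\ref{lem:mart}. Multiply \eqref{eq:U} by $\omega_{k,m}$ and sum by parts, using $U_k\to0$. On $\Omega'$ this gives
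\[
cB_m\le\omega_nU_n+\sum_{k=n}^{m-1}(\omega_{k+1}-\omega_k)U_{k+1}-Z_m+C\sum_{k\ge n}\omega_k\hat e_k .
\]
In particular, $B_m<\infty$. For large $k$, \eqref{eq:loj} and Young's inequality give
\[
(\omega_{k+1}-\omega_k)U_{k+1}\le\frac{C\alpha_k\omega_k}{1+t_k}W_{k+1}^\chi
\le\frac c2\alpha_k\omega_kW_{k+1}+C\alpha_k(1+t_k)^{\nu-\frac1{1-\chi}} .
\]
The last term is summable, because its exponent is less than $-1$. Using \eqref{eq:shift}, we find a random variable $X$, finite almost surely on $\Omega'$ and not depending on $m$, such that
\begin{equation}\label{eq:B}
\tfrac c2B_m\le X+|Z_m|\qquad\text{on }\Omega' .
\end{equation}

\emph{Step 4: the martingale term.} For $\omega\ge1$ and $\alpha,W\ge0$,
\[
(\omega\alpha)^rW^{r/2}\le\omega\alpha^r+(\omega^{2}\alpha^r)^{(r-1)/r}\,\omega\alpha W .
\]
Indeed, the first term is an upper bound if $W^{r/2}\le\omega^{1-r}$, and the second is one otherwise. By \eqref{eq:weights}, the conditional $r$-th moments of the terms of $Z_m$ therefore sum to at most $C(1+B_m)$. For $h\ge1$, \eqref{eq:B} and Lemma~\ref{lem:mart} give
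\begin{align*}
\Prob\bigl(\Omega'\cap\{X\le ch/4,\ B_m>h\}\bigr)
&\le\sum_{j\ge0}\Prob\bigl(|Z_m|\ge c2^jh/4,\ B_m\le2^{j+1}h\bigr)\\
&\le C\sum_{j\ge0}(2^jh)^{1-r}\le Ch^{1-r},
\end{align*}
uniformly in $m$. The sequence $B_m$ is non-decreasing. Letting $m\to\infty$ and then $h\to\infty$ shows that $\sum_k\omega_k\alpha_kW_k<\infty$ almost surely on $\Omega'$.

Finally, $|u_{k+1}|\le|u_k|+C\alpha_k$ and $\nu>1$, so
\[
\sum_k|x_{k+1}-x_k|\le\Bigl(\sum_k\omega_k\alpha_kW_k\Bigr)^{1/2}\Bigl(\sum_k\frac{\alpha_k}{\omega_k}\Bigr)^{1/2}+C\sum_k\alpha_k^2<\infty .
\]
Thus $x_k$ converges. Since $u_k\to0$, so does $q_k$, and its limit is stationary by Theorem~\ref{thm:main}.
\end{proof}

\section{Auxiliary results}\label{app:aux}

\begin{lemma}\label{lem:local}
Assume the first two bounds in \eqref{eq:level}.
\begin{enumerate}[label=\roman*)]
\item If $F(q)\le2R$, then $|\nabla F(q)|\le2\sqrt{LR}$.
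\item If $F(q)\le R$, then $F\le2R$ and $\nabla F$ is $L$-Lipschitz on the closed ball of radius $\frac12\sqrt{R/L}$ around $q$.
\item If $\varphi(p)\le R$, then $\varphi\le2R$ on the closed ball of radius $R/S$ around $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The gradient is absolutely continuous along segments, so it is $L$-Lipschitz on every segment contained in $\{F\le2R\}$. Let $g=\nabla F(q)\ne0$ and $h(t)=F(q-tg/|g|)$. Until $h'$ first vanishes, $h$ decreases, and hence $h'(t)\le-|g|+Lt$. This bound therefore holds on $[0,|g|/L]$. It gives $0\le h(|g|/L)\le2R-|g|^2/(2L)$, which is i).

By i), $F$ cannot increase from at most $R$ to $2R$ along a segment shorter than $R/(2\sqrt{LR})$. This proves ii). The same argument with the slope bound $S$ proves iii).
\end{proof}

The following facts are standard; see \cite[Chapters 12 and 23]{BC} and \cite[Theorem 2.1.5]{Nesterov}.

\begin{lemma}\label{lem:moreau}
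Let $\varphi:\R^d\to\R$ be convex and let $\mu>0$. Then $\varphi_\mu$ is convex and has a $(1/\mu)$-Lipschitz gradient. If $w=\nabla\varphi_\mu(z)$ and $v\in\partial\varphi(z)$, then $w\in\partial\varphi(z-\mu w)$, $|w|\le|v|$, and
\[
\varphi(z)-\tfrac\mu2|v|^2\le\varphi_\mu(z)=\varphi(z-\mu w)+\tfrac\mu2|w|^2\le\varphi(z).
\]
Every convex function $\psi$ with a $(1/\mu)$-Lipschitz gradient satisfies
\begin{equation}\label{eq:coco}
\psi(z')-\psi(z)\le\ip{\nabla\psi(z')}{z'-z}-\tfrac\mu2|\nabla\psi(z')-\nabla\psi(z)|^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $X_k$ be real and $\mathcal F_{k+1}$-measurable with $\E_kX_k=0$, and put $\Gamma=\sum_k\E_k|X_k|^r$. Then $\sum_kX_k$ converges almost surely on $\{\Gamma<\infty\}$, and for $x,y>0$,
\[
\Prob\Bigl(\sup_m\Bigl|\sum_{k\le m}X_k\Bigr|\ge x,\ \Gamma\le y\Bigr)\le\frac{2y}{x^r}.
\]
\end{lemma}

\begin{proof}
Let $\tilde X_k=X_k$ if $\sum_{j\le k}\E_j|X_j|^r\le y$, and let $\tilde X_k=0$ otherwise. These are martingale differences, and they agree with $X_k$ on $\{\Gamma\le y\}$. The von Bahr--Esseen inequality \cite{vBE} gives
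\[
\E\Bigl|\sum_{k\le m}\tilde X_k\Bigr|^r\le2\sum_{k\le m}\E|\tilde X_k|^r\le2y .
\]
Both claims follow from Doob's maximal inequality and the martingale convergence theorem.
\end{proof}

\section{Sharpness of the assumptions}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Throughout, $d=1$ and $p_0=0$. In parts i)--iii) there is no noise. For i) and ii), let $\gamma=1$ and $m=1/(1-\theta)\in[1,2]$, and define $\varphi$ by
\[
\varphi(0)=0,\qquad \varphi'(p)=\sign(p)\min\{|p|,|p|^{m-1}\}.
\]
This function is convex and coercive, has a $1$-Lipschitz derivative, and satisfies the first line of \eqref{eq:growth}.

\emph{Part i) for $\theta>0$.} Choose $l>1/\theta$ with $2\theta-2/l\le\epsilon$, and let $F(q)=|q|^l/l$. Then $L_F\le CF^{1-2/l}$, and $\tau=(l-1)(m-1)-1$ is positive. Put $a_k=\alpha_k|q_k|^{l-1}$. We show by induction that, for large $q_0$,
\[
|q_k|\ge6^kq_0,\qquad a_k\ge\max\{2,2|p_k|\}.
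\]
This is clear for $k=0$. Suppose that it holds at $k$. Since $|p_k-\alpha_k\varphi'(p_k)|\le|p_k|$, we have $a_k/2\le|p_{k+1}|\le3a_k/2$. Hence
\[
|q_{k+1}|\ge\alpha_k(a_k/2)^{m-1}-|q_k|\ge\bigl(\tfrac12\alpha_k^2|q_k|^\tau-1\bigr)|q_k|\ge6|q_k|,
\]
provided that $q_0^\tau\inf_k(k+1)^{-2}6^{k\tau}\ge14$. As $\alpha_{k+1}\ge\alpha_k/2$ and $l\ge2$, it follows that $a_{k+1}\ge3a_k\ge2|p_{k+1}|$. This completes the induction, and $|F'(q_k)|\to\infty$.

\emph{Part i) for $\theta=0$, and part ii).} Take $m=1$. Let $\psi$ be smooth and non-decreasing, with $\psi=0$ on $(-\infty,1/3]$ and $\psi=1$ on $[2/3,\infty)$. Given an increasing sequence $\rho_k\ge k+1$, put $F(q)=2\rho_0-q$ for $q\le0$, and
\[
F(q)=2\rho_k+2(\rho_{k+1}-\rho_k)\,\psi\Bigl(\frac{q-t_k}{\alpha_k}\Bigr)-q\qquad\text{for }t_k\le q\le t_{k+1}.
\]
On the latter interval, $\rho_k\le F\le2\rho_{k+1}$ and $|F''|\le C\rho_{k+1}(k+1)^2$. So $F$ is smooth and coercive, and $F'(t_k)=-1$. Starting from $q_0=0$, the scheme gives $p_k=1$ and $q_k=t_k$ for all $k\ge1$. Thus $F'(q_k)=-1$ for all $k$.

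With $\rho_k=2^k$ we have $|F''|\le CF(1+\log F)^2$, which proves i). With $\rho_k=k+1$ and $s<1$, we have $|F''|\le CF^3$. Since $t_k\ge k^{1-s}$, we also have $F(q)\le C(1+|q|)^{1/(1-s)}$. This proves ii). In both examples, subtracting $\inf F$ changes only the constant $A$.

\emph{Part iii).} Let $\varphi(p)=|p|$, $v_k=\sign(p_k)$ with $\sign(0)=0$, and $\gamma=5$. Let $F$ be any coercive function with a Lipschitz derivative and $F'=1$ on $[-2,0]$. With $h_j=1/(j+1)$, take
\[
(\alpha_{3j},\alpha_{3j+1},\alpha_{3j+2})=(2h_j,2h_j,h_j).
\]
If $q_0=0$, then in each block of three steps the pair $(p,q)$ runs through
\[
(0,0)\to(-2h_j,-2h_j)\to(6h_j,0)\to(0,0).
\]
Thus $F'(q_k)=1$ for all $k$.

\emph{Part iv).} We use rare shocks, as in \cite{NNNM,Jin}. Let $F(q)=q^2/2$, and let $\varphi$ be any convex, coercive, $S$-Lipschitz function. Choose $P,c>0$ such that $v\sign(p)\ge c$ whenever $|p|\ge P$ and $v\in\partial\varphi(p)$. Put $W=1+\gamma S$ and $B=2P+5W$.

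Call $j$ a \emph{shock} if $\delta_j\neq0$. Call $k$ \emph{available} if $\alpha_k\le1$ and $t_k-t_{j+1}\ge1$ for every earlier shock $j$. At an available time, let $\delta_k=\pm B/\alpha_k$ with conditional probability $\frac12(\alpha_k/B)^r$ each. In all other cases let $\delta_k=0$. Then $\E_k\delta_k=0$ and $\E_k|\delta_k|^r\le1$. On a path with finitely many shocks, all late times are available. Since $\sum_k\alpha_k^r=\infty$, the conditional Borel--Cantelli lemma shows that there are infinitely many shocks almost surely.

Suppose that $q_k\to0$ on a path with infinitely many shocks. At late times $j$ that are not shocks, $|p_{j+1}-p_j|\le W\alpha_j$. At a late shock $k$ we have $|p_{k+1}-p_k|\ge B-W$, so one of $|p_k|$ and $|p_{k+1}|$ is at least $P+2W$. There are shock-free windows ending at $k$ and starting at $k+1$ whose step sizes sum to a number in $[1,2]$. On one of them, $p$ keeps its sign and $|p|\ge P$, so $q$ moves by at least $c$. This happens infinitely often, which contradicts $q_k\to0$.
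\end{proof}

\end{document}
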